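# Super-exponential stabilization of weakly diffusive heat equations with discrete and continuous observation modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state feedback may read the state at all times or only at the multiples of a sampling period. We ask how fast one fixed bounded linear feedback law can drive the state to zero in each mode, for the equation $\partial_ty+(-\Delta)^{s/2}y-cy=\chi_Eu$ on $\mathbb R^n$ with $E$ thick. For every $s>0$ and every sufficiently regular super-exponential rate, a constant law with discrete observation attains that rate, up to a rescaling of time, exactly when a weak observability inequality holds with a remainder of that size. This gives the decay $\exp(-at^{1/(1-s)})$ for $s<1$ and $\exp(-e^{at})$ for $s=1$. Both orders are optimal if $E$ misses a ball. If $s\le1$ and $E$ also contains infinitely many disjoint congruent balls, the best order for periodic laws with continuous observation is $\exp(-at^p)$, where $p=\min\{2,1/(1-s)\}$. For such sets, discrete observation gives a strictly better order than continuous observation if and only if $s>1/2$.

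**Keywords.** super-exponential stabilization, observation modes, weak observability inequalities, fractional heat equations

**AMS subject classifications.** 93D15, 93C57, 93C25, 35R11

## 1 Introduction

### 1.1 Notation

Set $\mathbb N=\{0,1,\dots\}$ and $\mathbb N^+=\mathbb N\setminus\{0\}$. The integer part of $t$ is $[t]$. The real space $Y=L^2(\mathbb R^n)$ has norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$, and $\mathcal L(Y)$ is its algebra of bounded operators. We put $\Lambda=\sqrt{-\Delta}$ and $P_\mu=\chi_{[0,\mu]}(\Lambda)$. A measurable set $E$ is *thick* if there are $\gamma,\ell>0$ such that $|E\cap Q|\ge\gamma|Q|$ for all axis-parallel cubes $Q$ of side $\ell$. Solutions are mild solutions, and the constant $C$ may change from line to line.

### 1.2 Observation modes, feedback laws, and decay rates

Fix $s>0$, $c\ge0$ and a measurable set $E\subset\mathbb R^n$. Our system is
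$$y'=Ay+Bu,\qquad A=c-\Lambda^s,\quad B=\chi_E. \tag{1.1}$$
Write $S(t)=e^{tA}$ and, for $T>0$,
$$\Phi=S(T),\qquad D=\int_0^TS(t)\,dt.$$
Liu, Wang and Yu [14] distinguish four ways of closing the loop:

| | constant law | $T$-periodic law |
|---|---|---|
| continuous observation | **(CC)**: $u=Fy(t)$ | **(CP)**$_T$: $u=F(t)y(t)$ |
| discrete observation | **(DC)**$_T$: $u=Fy([t/T]T)$ | **(DP)**$_T$: $u=F(t)y([t/T]T)$ |

Here $F\in\mathcal L(Y)$, and $F(\cdot)$ is a bounded, strongly measurable, $T$-periodic function with values in $\mathcal L(Y)$. In each case $\Sigma(t)$ denotes the closed-loop map $y(0)\mapsto y(t)$.

**Definition 1.1.** A *rate* is a convex, strictly increasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and
$$\lim_{t\to\infty}\frac{\psi(t)}{t\ln\psi(4t)}=+\infty. \tag{1.2}$$
The system (1.1) is **(DC)**$_T$*-stabilizable at the rate* $\psi$ if some law of this type satisfies $\|\Sigma(t)\|\le Ce^{-\psi(at)}$ for all $t\ge0$, with constants $a,C>0$. We use the same wording for the other three types.

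**Remark 1.2.**

- (a1) The functions $t^p$ with $p>1$, $e^t-1$ and $e^{e^t}-e$ are rates. Every rate is superadditive and satisfies $\psi(t)/t\to\infty$.
- (a2) Complete stabilizability allows a different law for each exponential decay rate. Definition 1.1 requires one law to beat all of them.

### 1.3 Motivation and aim

In [14, Remark 1.10], discrete observation is found to be the weaker mode, because it can destroy stabilizability. This loss does not occur for (1.1) with $s>1$ [14, Theorem 4.5]. When both modes stabilize a system, one can still ask which is faster, and whether weak observability determines the speed.

We concentrate on the weakly diffusive range $s\le1$, where null controllability generally fails. Removing the frequencies below $\mu$ may cost $e^{C\mu}$, while one period of diffusion damps the remaining ones only by about $e^{-T\mu^s}$. An open-loop control can wait for many periods and then apply an input much larger than the current state. A constant bounded law has no clock, and its input is always bounded by a fixed multiple of the sampled state. Our aim is to find out how much speed these restrictions cost.

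### 1.4 Main results

Our first theorem says that, with discrete observation, they cost at most a rescaling of time.

**Theorem 1.3.** *Let $s,T>0$, let $E$ be thick, and let $\psi$ be a rate. The following are equivalent.*

*(i) The system (1.1) is* **(DC)**$_T$*-stabilizable at the rate $\psi$.*

*(ii) There are $a,C>0$ such that, for all $N\in\mathbb N^+$ and $\varphi\in Y$,*
$$\|S(NT)\varphi\|^2\le C\sum_{i=1}^N\Big\|\int_{(i-1)T}^{iT}BS(t)\varphi\,dt\Big\|^2+Ce^{-2\psi(aN)}\|\varphi\|^2.$$

*(iii) There are $a,C>0$ and $X_k,G_k\in\mathcal L(Y)$, $k\in\mathbb N$, such that*
$$X_0=I,\qquad X_{k+1}=\Phi X_k+DBG_k,\qquad \|X_k\|+\|G_k\|\le Ce^{-\psi(ak)}.$$

The next two theorems use the following conditions.

- **(E1)** $E$ is disjoint from some open ball.
- **(E2)** $E$ contains infinitely many pairwise disjoint balls of equal radius.

Put $\psi_s(t)=t^{1/(1-s)}$ for $s<1$, and $\psi_s(t)=e^t-1$ for $s\ge1$.

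**Theorem 1.4.** *Let $s,T>0$ and let $E$ be thick.*

*(i) The system (1.1) is* **(DC)**$_T$*-stabilizable at the rate $\psi_s$.*

*(ii) If $s\le1$ and (E1) holds, there is $a_0>0$ such that every exponentially stabilizing law of any of the four types satisfies $\|\Sigma(t)\|\ge e^{-\psi_s(a_0t)}$ for all large $t$.*

For continuous observation the relevant exponent is
$$p=\frac1{1-s}\quad\text{if }0<s\le\tfrac12,\qquad p=2\quad\text{if }\tfrac12<s\le1. \tag{1.3}$$

**Theorem 1.5.** *Let $s,T>0$ and let $E$ be thick.*

*(i) If $s\le1$ and (E2) holds, then (1.1) is* **(CP)**$_T$*-stabilizable at the rate $t^p$.*

*(ii) For every bounded strongly measurable $F(\cdot)$, periodic or not, there is $C$ such that the feedback $u=F(t)y(t)$ gives $\|\Sigma(t)\|\ge e^{-Ct^2}$ for $t\ge1$.*

**Remark 1.6.**

- (b1) The main contributions are the two feedback constructions, in Theorems 1.3 and 1.5(i). Both reserve a part of the state as a memory. The memory records which open-loop control is due next, and it is kept large enough to produce that control with a bounded gain.
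- (b2) Under (E1) and (E2), the two lower bounds show that $p$ is optimal. Theorem 1.5(ii) is classical, and we prove it for completeness.
- (b3) Condition (E1) cannot simply be dropped. If $E=\mathbb R^n$, the sampled law $F=-D^{-1}\Phi$ gives $y(T)=0$.
- (b4) We do not claim that $\psi_s$ is optimal for $s>1$. We do not determine the best constants $a$ or the best rate within **(CC)**, and we do not know whether (E2) is needed.

### 1.5 Related work

- Exponential and complete stabilizability were characterized by weak observability in [17] and [15]. For $\psi(t)=t$, the equivalence of (i) and (ii) in Theorem 1.3 is contained in [14, Theorem 1.6]. Its proof uses a Riccati equation and yields exponential decay.
- For all $s>0$, the system (1.1) is **(CC)**-stabilizable exactly when $E$ is thick [8, Theorem 1.1]. It is then completely stabilizable [1, 15]. Rapid stabilization of the classical heat equation from discrete observations appears in [13, 16]. In these works the law depends on the prescribed exponential rate.
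- The classical heat equation can be stabilized in finite time with unbounded or nonlinear time-varying gains [5, 19]. Weakly diffusive equations are in general not null controllable [9, 2]. Theorem 1.4(ii) is a large-time counterpart of this failure. As in [9], it uses adjoint solutions concentrated away from $E$.
- The alternation of control and free decay comes from Lebeau and Robbiano [11]. Realizing prescribed responses by a controller with its own memory is the principle of system level synthesis [18]. Localization through the wave propagator is as in [4].
- The periodic rotations in Section 3.3 are taken from Eden, Kalantarov and Zelik [7], who obtain Gaussian decay with a perturbation that may act on the whole space. Our perturbation must act through $\chi_E$. The proof of Theorem 1.5(ii) is the Dirichlet quotient argument of [3]; see also [12].

### 1.6 Organization of this paper

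Section 2 builds the components of the feedback laws. The three theorems are proved in Section 3 and used in Section 4 to compare the observation modes.

## 2 Preliminary

In Sections 2 and 3 the set $E$ is thick. We use three known facts.

First, Kovrijkine's inequality [10] gives $\kappa\ge1$ such that $\|P_\mu\varphi\|\le e^{\kappa\mu}\|BP_\mu\varphi\|$ for all $\mu\ge1$ and $\varphi\in Y$. Inverting $P_\mu BP_\mu$ on the range of $P_\mu$, we obtain $R_\mu=B(P_\mu BP_\mu)^{-1}P_\mu$ with
$$P_\mu BR_\mu=P_\mu,\qquad\|R_\mu\|\le e^{\kappa\mu}. \tag{2.1}$$

Second, $\cos(\sigma\Lambda)$ enlarges supports by at most $|\sigma|$.

Third, Douglas' lemma [6] says that if bounded operators satisfy $\|K_1x\|\le C\|K_2x\|$ for all $x$, then $K_1=FK_2$ with $\|F\|\le C$. The factor that vanishes on $(\operatorname{ran}K_2)^\perp$ is the strong limit
$$F=\lim_{k\to\infty}K_1K_2^*(K_2K_2^*+k^{-1})^{-1}. \tag{2.2}$$

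### 2.1 Memory for the discrete observation mode

The next result provides memory cells that are cheap to fill and that almost erase themselves in one period.

**Proposition 2.1.** *Let $s,T>0$. There is $C>0$ with the following property. Given $L_k\ge1$, $k\in\mathbb N^+$, there exist a closed subspace $Y_0\subset Y$, isometries $I_k:Y_0\to Y$ and bounded operators $H_k=BH_k:Y_0\to Y$ such that $Y=Y_0\oplus\bigoplus_{k\ge1}I_kY_0$ orthogonally and*
$$\|DH_k-I_k\|\le2^{-k-2},\qquad\|H_k\|\le CL_k^{1+s},\qquad\|\Phi DH_k\|\le2e^{-L_k}.$$

*Proof. Step 1. For each $L\ge1$ and each cube $Q$ of side $\ell$, we find $h\in L^2(E\cap Q)$ with*
$$\|Dh\|=1,\qquad\|h\|\le CL^{1+s},\qquad\|\Phi Dh\|\le e^{-L}. \tag{2.3}$$

Let $m\in\mathbb N^+$ and $M=\lceil(4/\gamma)^{1/n}\rceil m$. Split $Q$ into $M^n$ equal cubes. At least $\gamma M^n/2\ge2m^n$ of them, denoted by $Q_i$, satisfy $|E\cap Q_i|\ge\gamma|Q_i|/2$. The polynomials of degree less than $m$ form a space of dimension at most $m^n$. Hence some nonzero $h=\sum_i\alpha_i\chi_{E\cap Q_i}$ is orthogonal to all of them. Normalize it by $\|Dh\|=1$.

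Fix $\theta\in C_c^\infty((0,1)^n;[0,1])$ that equals $1$ on a set of measure at least $1-\gamma/4$, and let $\theta_i$ be its rescaled copy in $Q_i$. Put $g=\sum_i\alpha_i\theta_i$ and $J=(\sum_i\alpha_i^2|Q_i|)^{1/2}$. Then $\|g\|_{H^s}\le Cm^sJ$, by disjointness of the supports for integer $s$ and by interpolation otherwise. The symbol of $D$ is at least $C^{-1}(1+|\xi|)^{-s}$, so
$$\gamma J^2/4\le\langle h,g\rangle\le C\|Dh\|\,\|g\|_{H^s}\le Cm^sJ.$$
Thus $\|h\|\le J\le Cm^s$.

Taylor's formula about the center of $Q$ gives $|\hat h(\xi)|\le C(e\ell\sqrt n|\xi|/m)^m\|h\|$. This is at most $Ce^{-m}\|h\|$ for $|\xi|\le\nu:=m/(e^2\ell\sqrt n)$. Therefore
$$\|\Phi Dh\|\le Cm^s\big(m^{n/2}e^{-m}+e^{-T\nu^s}\big).$$
The choice $m=\lceil C'L^{1/\min\{1,s\}}\rceil$, with $C'$ large, gives (2.3). All constants are independent of $Q$.

*Step 2. We assemble the cells.*

Put $L_0=1$ and enumerate the pairs $(k,i)\in\mathbb N\times\mathbb N^+$. Choose successively $h_{k,i}$ as in (2.3), with $L=L_k$, in disjoint cubes. For fixed $L$, the functions $h$, $Dh$ and $\Phi Dh$ tend weakly to zero as the cube moves to infinity. So we can arrange that the Gram–Schmidt orthonormalization $(e_{k,i})$ of $(Dh_{k,i})$ satisfies $\|Dh_{k,i}-e_{k,i}\|\le2^{-k-i-2}$, and that
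$$|\langle\Phi Dh_{k,i},\Phi Dh_{k,j}\rangle|\le2^{-i-j}e^{-2L_k}\qquad(i\ne j).$$
The space $Y_0=\{e_{k,i}:k,i\ge1\}^\perp$ contains all $e_{0,i}$, so it has an infinite orthonormal basis $(b_i)$. Set $I_kb_i=e_{k,i}$ and $H_kb_i=h_{k,i}$. The first estimate follows by summation over $i$, the second from the disjoint supports, and the third from the bound on the Gram matrix. ∎

### 2.2 Two tools for the continuous observation mode

In this subsection $c=0$, $0<s\le1$, and $p$ is given by (1.3). For $\varepsilon>0$, put
$$\psi(t)=\varepsilon t^p,\qquad\mu(t)=\psi'(t)^{1/s},\qquad w(t)=(1+t)^2e^{\psi(t)}. \tag{2.4}$$
The function $\mu$ is a multiple of $t^{(p-1)/s}$, and $1\le(p-1)/s\le2$. We show that a known forcing term is expensive to compensate only near the frequency $\mu(t)$.

**Proposition 2.2.** *Let $\kappa_1=5(\kappa+2)$ and $q\in(1,2]$. There are $\varepsilon,C>0$ with the following property, where $Q_\tau=P_{\mu(q\tau)}-P_{\mu(\tau/q)}$. For $g\in Y$ and $f\in C([0,\infty);Y)$ making the right side below finite, there is a control $u$, linear in $(g,f)$, such that the solution of $y'=Ay+Bu+f$, $y(0)=g$, satisfies*
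$$\sup_{t\ge0}w(t)\big(\|y(t)\|+\|u(t)\|\big)\le C\|g\|+C\int_0^\infty w(\tau)\big(\|f(\tau)\|+e^{\kappa_1\mu(\tau)}\|Q_\tau f(\tau)\|\big)d\tau. \tag{2.5}$$

*Proof. Step 1. We choose $\varepsilon$.*

By strict convexity and homogeneity, there is $b=b(p,q)>0$ such that
$$(q-1)\tau\psi'(\tau)+b\psi(\tau)\le\psi(q\tau)-\psi(\tau)\le(q-1)\tau\psi'(q\tau)-b\psi(\tau). \tag{2.6}$$
If $s\le1/2$, then $\mu/\psi$ is the constant $p^{1/s}\varepsilon^{1/s-1}$. If $s>1/2$, it tends to zero at infinity. So we can fix $\varepsilon>0$ and $\tau_0\ge1$ with
$$\mu(\tau)\ge1,\qquad b\psi(\tau)\ge(4\kappa_1+3)\mu(\tau)\qquad(\tau\ge\tau_0). \tag{2.7}$$

*Step 2. We define three operations on impulses.*

The *impulse* $(\tau,g)$ is the function $\chi_{[\tau,\infty)}(t)S(t-\tau)g$, and its *size* is $w(\tau)\|g\|$. It is *high* if $P_{\mu(q\tau)}g=0$, and *low* if $P_{\mu(\tau/q)}g=g$.

Each operation adds to an impulse the response to a control $u$, possibly zero. It writes the sum as a new impulse plus a function $y$ with compact support in time. We call $(y,u)$ the *remainder* and measure its size by the left side of (2.5). The bounds below refer to an initial impulse of size $1$.

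(a) Let $\tau\ge\tau_0$. Put $\nu=\lceil\mu(q\tau)\rceil\le5\mu(\tau)$ and $D_1=\int_0^1S(t)dt$, so that $\|D_1^{-1}P_\nu\|\le1+\nu^s\le e^\nu$. Apply the constant control $u=-R_\nu D_1^{-1}P_\nu g$ on $[\tau-1,\tau)$. By (2.1), the new impulse $(\tau,g+D_1Bu)$ is high. Both it and the remainder have size at most $2e^{(\kappa+1)\nu}\le e^{\kappa_1\mu(\tau)}$.

(b) Replace a high impulse by $(q\tau,S(q\tau-\tau)g)$. The remainder is $\chi_{[\tau,q\tau)}(t)S(t-\tau)g$, with no control. Since $\|S(r)g\|\le e^{-r\psi'(q\tau)}\|g\|$, it has size at most $4$. By (2.6), the new impulse has size at most $4e^{-b\psi(\tau)}$.

(c) Replace a low impulse by $(\tau/q,S(\tau/q-\tau)g)$. Negative times are allowed because $g$ has bounded frequencies, and $\|S(-r)g\|\le e^{r\psi'(\tau/q)}\|g\|$. The remainder $-\chi_{[\tau/q,\tau)}(t)S(t-\tau)g$ has size at most $1$. By (2.6), the new impulse has size at most $e^{-b\psi(\tau/q)}$.

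*Step 3. We combine the operations.*

Take a high impulse with $\tau\ge\tau_0$. By (2.7) and $\mu(q\tau)\le4\mu(\tau)$, operation (b) followed by (a) gives a high impulse at time $q\tau$ of at most half the size. Repeat this indefinitely. The impulse times tend to infinity, so the controlled trajectory is the sum of the remainders. Its size is at most $10$ times that of the initial impulse.

An arbitrary impulse with $\tau\ge\tau_0$ becomes high after (a), which gives the factor $11e^{\kappa_1\mu(\tau)}$. A low impulse with $\tau\ge q\tau_0$ becomes high after (c) and (a), which by (2.7) gives the factor $12$. An impulse with $\tau<q\tau_0$ may evolve freely until $q\tau_0$, and is then handled with a fixed factor.

For $\tau\ge q\tau_0$, split $f(\tau)$ into its low part, its high part and $Q_\tau f(\tau)$. All operators used are strongly Borel measurable in $(t,\tau)$. Integrate the controls for the impulses $(\tau,f(\tau))$ over $\tau>0$, and add the control for $(0,g)$. Duhamel's formula and Fubini's theorem give (2.5). ∎

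The operator $\Lambda^s$ is nonlocal. On a suitable wave packet, however, it agrees with a localized expression up to an error that is very small in the expensive band.

**Lemma 2.3.** *Let $d,K>0$. There are $\delta\in(0,1/4]$ and $C>0$ such that, for each $\mu\ge1$,*
$$(\Lambda^s-\mu^s)\phi_\mu=\zeta_\mu+r_\mu,$$
*where $\phi_\mu,\zeta_\mu\in C_c^\infty(\{|x|<2d\})$, $\|\phi_\mu\|=1$, $\|\zeta_\mu\|\le C$, and*
$$\|r_\mu\|\le C\mu^{-4},\qquad\|\chi_{[(1-\delta)\mu,(1+\delta)\mu]}(\Lambda)r_\mu\|\le Ce^{-K\mu}. \tag{2.8}$$

*Proof.* Fix a nonzero $\theta\in C_c^\infty(\{|x|<d\})$, and let $\phi_\mu$ be the normalization of $\theta(x)\cos(\mu x_1)$. The normalizing factors are bounded for $\mu\ge1$. Since $s\le1$, we have $\big||\xi|^s-\mu^s\big|\le|\xi\pm\mu e_1|^s$. Hence $\|(\Lambda^s-\mu^s)\phi_\mu\|\le C$.

The function $(\frac2\pi\arccos z)^s=\sum_ka_kz^k$ is bounded and holomorphic in the unit disc, so $|a_k|\le C$. Put
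$$g_\mu(\xi)=\mu^s\sum_{0\le k\le d\mu/2}a_k\cos^k\Big(\frac{\pi\xi}{2\mu}\Big).$$
This is a linear combination of functions $\cos(\sigma\xi)$ with $|\sigma|<d$, and $|g_\mu|\le C\mu^2$. Thus $\zeta_\mu=(g_\mu(\Lambda)-\mu^s)\phi_\mu$ has the required support, and $r_\mu=(\Lambda^s-g_\mu(\Lambda))\phi_\mu$.

For $|\xi-\mu|\le\delta\mu$, the cosine has modulus at most $2\delta$. So, if $\delta$ is small,
$$|\xi^s-g_\mu(\xi)|\le C\mu^s(2\delta)^{d\mu/2}\le Ce^{-K\mu}.$$
This proves the second bound in (2.8). Frequencies outside the band are at distance at least $\delta\mu$ from $\pm\mu e_1$, so the rapid decay of $\hat\theta$ gives the first. Finally, $\|\zeta_\mu\|\le\|(\Lambda^s-\mu^s)\phi_\mu\|+\|r_\mu\|\le C$. ∎

## 3 Proofs of main theorems

### 3.1 Proof of Theorem 1.3

*Step 1. The implications (i) ⇒ (iii) ⇒ (ii).*

Under (i), take $X_k=(\Phi+DBF)^k$ and $G_k=FX_k$. Under (iii), we have
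$$\Phi^N=X_N-\sum_{k<N}\Phi^{N-1-k}DBG_k.$$
Take adjoints, and note that $\int_{(i-1)T}^{iT}BS(t)dt=BD\Phi^{i-1}$. Since $\sum_k\|G_k\|^2<\infty$, the Cauchy–Schwarz inequality gives (ii).

*Step 2. The implication (ii) ⇒ (iii).*

Apply Douglas' lemma to $K_1=\Phi^N$ and $K_2\varphi=(BD\Phi^{N-1}\varphi,\dots,BD\varphi,e^{-\psi(aN)}\varphi)$, and take adjoints. This gives $N$ control values, linear in $y_0$ and bounded by $C\|y_0\|$, for which $\|y(NT)\|\le Ce^{-\psi(aN)}\|y_0\|$. The intermediate states are bounded by $e^{CN}\|y_0\|$.

Use these controls successively with $N=1,2,4,\dots$. If $j\ge1$ and $2^j-1\le k<2^{j+1}-1$, the resulting operators satisfy
$$\|X_k\|+\|G_k\|\le e^{C2^j-\psi(a2^{j-1})}\le e^{C(k+1)-2\psi(ak/8)}\le C'e^{-\psi(ak/8)}.$$

*Step 3. Assuming (iii), we build a trajectory that carries its own memory.*

Put $\Psi(t)=\psi(at/4)$, so that $\|X_k\|+\|G_k\|\le Ce^{-\Psi(4k)}$. Let $\eta\in(0,1)$. Set $\delta_0=\eta$ and $\delta_k=e^{-\Psi(k)}$ for $k\ge1$. Apply Proposition 2.1 with
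$$L_k=\Psi(4k)+k+\ln(1/\eta),$$
and set $H_0=0$. Define operators from $Y_0$ to $Y$ by
$$Z_k=\eta X_k+\delta_kDH_k+\sum_{1\le j<k}\delta_jX_{k-j-1}\Phi DH_j,$$
$$V_k=\eta G_k+\delta_{k+1}H_{k+1}+\sum_{1\le j<k}\delta_jG_{k-j-1}\Phi DH_j.$$
The middle terms fill a new cell at each step, and the sums steer away what is left of the old cells. Substitution gives
$$Z_0=\eta I|_{Y_0},\qquad Z_{k+1}=\Phi Z_k+DBV_k. \tag{3.1}$$
For $1\le j<k$, convexity gives $\Psi(4j)+\Psi(4(k-j-1))\ge2\Psi(2k-2)\ge2\Psi(k)$. So the $j$-th term of each sum has norm at most $C\eta e^{-j}\delta_k^2$. Consequently
$$\|Z_k-\delta_kDH_k\|+\|V_k-\delta_{k+1}H_{k+1}\|\le C\eta\delta_k^2\qquad(k\ge1), \tag{3.2}$$
with $C$ independent of $\eta$.

*Step 4. We define the feedback law.*

For $v=(v_k)\in\ell^2(\mathbb N;Y_0)$, put
$$\mathcal Zv=\sum_k\delta_k^{-1}Z_kv_k,\qquad\mathcal Vv=\sum_k\delta_k^{-1}V_kv_k.$$
By (3.2), the distance from $\mathcal Z$ to the unitary map $v\mapsto v_0+\sum_{k\ge1}I_kv_k$ is at most $\frac14+C\eta\sum_{k\ge1}\delta_k$. Fix $\eta$ so that this is at most $1/2$. Then $\mathcal Z$ is invertible.

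For large $k$ we have $k\le\Psi(4k)$ and $L_k\le2\Psi(4k)$. By convexity and (1.2), we also have
$$\delta_k/\delta_{k-1}\le e^{-\Psi(k)/k}\le\Psi(4k)^{-s-3}.$$
Hence $\|H_k\|\delta_k/\delta_{k-1}\le Ck^{-2}$. Together with (3.2), this shows that $\mathcal V$ is bounded.

Set $F=\mathcal V\mathcal Z^{-1}$. By (3.1), $(\Phi+DBF)\mathcal Z=\mathcal Z\mathcal N$, where $\mathcal N$ is the forward shift with weights $\delta_{k+1}/\delta_k$. Superadditivity gives
$$\|\mathcal N^N\|=\sup_k\delta_{k+N}/\delta_k\le\eta^{-1}e^{-\Psi(N)}.$$
Since $\|\Sigma(t)\|\le C\|(\Phi+DBF)^{[t/T]}\|$, statement (i) follows. ∎

### 3.2 Proof of Theorem 1.4

*Step 1. We prove (i).*

We verify Theorem 1.3(iii). The operator $D^{-1}\Phi$ is bounded. Let $\mu$ be large, with $\mu^s\ge2c$. From a state $y$, hold the control $-R_\mu D^{-1}\Phi y$ for one period. By (2.1), the new state lies in $\ker P_\mu$, and both it and the control are bounded by $e^{2\kappa\mu}\|y\|$. Then use the zero control for $\lceil16\kappa\mu^{1-s}/T\rceil$ periods. The norm decreases to at most $e^{-6\kappa\mu}\|y\|$.

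Run these blocks successively with $\mu_j=2^j\mu_0$ and $\mu_0$ large. In block $j\ge1$, states and controls are bounded by $e^{2\kappa\mu_j-6\kappa\mu_{j-1}}\|y_0\|=e^{-\kappa\mu_j}\|y_0\|$. This block ends by step $C\mu_j^{1-s}$ if $s<1$, and by step $Cj$ if $s\ge1$. So there is $a>0$ with $\kappa\mu_j\ge\psi_s(ak)$ at each of its steps $k$.

*Step 2. We reduce (ii) to finding adjoint solutions.*

After a translation, $E$ misses $\{|x|<2d\}$. Then
$$B\cos(\sigma\Lambda)\phi=0\quad\text{whenever }|\sigma|\le d\text{ and }\phi\in C_c^\infty(\{|x|<d\}). \tag{3.3}$$
Fix such a $\phi$ of norm $1$. For an exponentially stabilizing law, there is $K$ with $\int_0^\infty\|u\|\,dt\le K\|y_0\|$. Suppose that $z(r)=e^{-(t-r)\Lambda^s}z(t)$ on $[0,t]$. Then
$$\langle y_0,z(0)\rangle=e^{-ct}\langle y(t),z(t)\rangle-\int_0^te^{-cr}\langle u(r),Bz(r)\rangle\,dr,$$
and therefore
$$\|z(0)\|\le\|\Sigma(t)\|\,\|z(t)\|+K\sup_{0\le r\le t}\|Bz(r)\|. \tag{3.4}$$

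*Step 3. We treat $s<1$.*

Let $\beta=1/(1-s)$, $M\ge1$ and $g_r(\xi)=\exp(r\xi^s-\xi/(2M))$ for $r\ge1$. For $\sigma>0$, rotating the contour gives the cosine transform
$$k_r(\sigma):=\frac2\pi\int_0^\infty g_r(\xi)\cos(\sigma\xi)\,d\xi=-\frac2\pi\int_0^\infty\operatorname{Im}g_r(ix)\,e^{-\sigma x}dx.$$
Since $|\operatorname{Im}g_r(ix)|\le(rx^s+x)e^{rx^s}$, Young's inequality yields
$$\int_d^\infty|k_r(\sigma)|\,d\sigma\le\int_0^\infty(rx^{s-1}+1)e^{rx^s-dx}dx\le e^{C_0r^\beta},$$
with $C_0$ independent of $M$. As $k_r$ is also bounded, Fourier inversion gives $g_r(\Lambda)=\int_0^\infty k_r(\sigma)\cos(\sigma\Lambda)\,d\sigma$.

Fix $M$ by $M^s=2+2^\beta C_0$. For $t\ge1$, put $\mu=Mt^\beta$ and
$$z(r)=g_{t+r}(\Lambda)\big[\mu^{n/2}\phi(\mu\,\cdot)\big].$$
The number $b=\|(P_2-P_1)\phi\|$ is positive because $\hat\phi$ is analytic. Using the frequencies in $[\mu,2\mu]$, then (3.3), and then the supremum of $g_{2t}$, we obtain
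$$\|z(0)\|\ge be^{(M^s-1)t^\beta},\qquad\|Bz(r)\|\le e^{(M^s-2)t^\beta},\qquad\|z(t)\|\le e^{C_1t^\beta}.$$
Here $C_1$ does not depend on the law. By (3.4), $\|\Sigma(t)\|\ge e^{-C_1t^\beta}$ for large $t$.

*Step 4. We treat $s=1$.*

Let $\alpha=d/\pi$ and $g_r(\xi)=e^{r\xi}/\Gamma(\alpha\xi)$. Put $\rho=e^{r/\alpha}$ and
$$V(x)=\frac\rho{2\pi}\int_{-\pi}^\pi\exp(\rho e^{i\vartheta}+i\vartheta-ix\vartheta)\,d\vartheta.$$
For $x\ge0$, Hankel's formula with a circle of radius $\rho$ reads
$$\frac{\rho^x}{\Gamma(x)}=V(x)+\frac{\sin\pi x}\pi\int_\rho^\infty e^{-v}(\rho/v)^x\,dv.$$
Also $V(-x)=\frac1{2\pi i}\int_{|\zeta|=\rho}e^\zeta(\zeta/\rho)^xd\zeta$. Collapsing this circle onto the cut $[-\rho,0]$ gives $|V(-x)|\le\frac1\pi\int_0^\rho e^{-v}dv$. Hence
$$|g_r(\xi)-V(\alpha\xi)-V(-\alpha\xi)|\le1\qquad(\xi\ge0).$$
The function $V(\alpha\xi)+V(-\alpha\xi)$ is a superposition of the $\cos(\sigma\xi)$ with $|\sigma|\le d$, of total weight at most $2\rho e^\rho$. By (3.3),
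$$\|Bg_r(\Lambda)\phi\|\le1,\qquad\|g_r(\Lambda)\phi\|\le1+2\rho e^\rho\le e^{3\rho}.$$
By monotone convergence, there is $r_0$ with $\|g_{r_0}(\Lambda)\phi\|\ge K+1$. Taking $z(r)=g_{r_0+r}(\Lambda)\phi$ in (3.4), we find $\|\Sigma(t)\|\ge\exp(-3e^{(r_0+t)/\alpha})$. So (ii) holds with $a_0=2/\alpha$. ∎

### 3.3 Proof of Theorem 1.5

Steps 1–6 prove (i). With continuous observation, $c$ only multiplies solutions by $e^{ct}$, so we may take $c=0$ in these steps.

*Step 1. We place memory cells inside $E$.*

Let $2d$ be the radius in (E2). Apply Lemma 2.3 with $K=2\kappa_1+1$, choose $q>1$ with $q^2<1+\delta$, and take $\varepsilon$ from Proposition 2.2. We use the notation (2.4). Put $t_j=jT/2$ and
$$\mu_j=\mu(t_j)\ \ (j\ge j_0),\qquad\mu_j=\mu_*\ \ (0\le j<j_0),\qquad\lambda_j=\mu_j^s.$$
The numbers $j_0$ and $\mu_*\ge\mu(t_{j_0})\ge1$ will be fixed in Step 3. Since $p\le2$, any such choice gives
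$$\lambda_j\ge\psi'(t_j),\qquad\sup_j\sup_{|t-t_j|\le T/2}|\lambda_j-\psi'(t)|<\infty,\qquad\sup_j|\lambda_{j+1}-\lambda_j|<\infty. \tag{3.5}$$

Divide the balls into infinite families indexed by $j\in\mathbb N$. Let $\phi_{j,i},\zeta_{j,i},r_{j,i}$ be the translates of $\phi_{\mu_j},\zeta_{\mu_j},r_{\mu_j}$ to the $i$-th ball of family $j$. Translates tend weakly to zero as $i\to\infty$. As in Proposition 2.1, we can therefore thin each family so that $(\alpha_i)\mapsto\sum_i\alpha_ir_{j,i}$ satisfies both bounds (2.8) in operator norm, with $2C$ in place of $C$.

Let $Y_1$ be the closed span of the orthonormal family $(\phi_{j,i})$. Note that $B=I$ on $Y_1$. Let $\Pi$ be the orthogonal projection onto the infinite-dimensional space $Y_0=Y_1^\perp$. Choose an orthonormal basis $(b_i)$ of $Y_0$, set $I_jb_i=\phi_{j,i}$, and call $I_jY_0$ *cell $j$*. Let $L$ be the self-adjoint operator on $Y_1$ that equals $\lambda_j$ on cell $j$. On its domain,
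$$\Lambda^s=L+\mathcal C,\qquad\mathcal C=\mathcal C_1+\mathcal C_2,\qquad\mathcal C_1\phi_{j,i}=\zeta_{j,i},\quad\mathcal C_2\phi_{j,i}=r_{j,i}. \tag{3.6}$$
The operator $\mathcal C_1=B\mathcal C_1:Y_1\to Y$ is bounded because the balls are disjoint. The operator $\mathcal C_2$ is bounded because $\sum_j\mu_j^{-4}<\infty$.

*Step 2. We set the cells in motion.*

Rotating the pair $(j,j+1)$ by an angle $\vartheta$ means
$$I_jx\mapsto\cos\vartheta\,I_jx+\sin\vartheta\,I_{j+1}x,\qquad I_{j+1}x\mapsto-\sin\vartheta\,I_jx+\cos\vartheta\,I_{j+1}x.$$
During $[0,T/2]$, rotate the pairs $(0,1),(2,3),\dots$ at constant speed through $\pi/2$. During $[T/2,T]$, do the same with $(1,2),(3,4),\dots$. This defines a Lipschitz path $\Theta(t)$ of unitary operators on $Y_1$, with $\Theta(0)=I$ and
$$\Theta(T)I_{2k}=I_{2k+2},\qquad\Theta(T)I_{2k+3}=I_{2k+1},\qquad\Theta(t)I_1=-I_0\ \ (t\ge T/2). \tag{3.7}$$
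Each $\Theta(t)$ connects only cells at distance at most two. By (3.5), the commutator $[L,\Theta(t)]$ is uniformly bounded. Define the continuous function $W$ on $[0,\infty)$ by $W(t+kT)=\Theta(t)I_{2k}$ for $t\in[0,T]$. It involves cell $j$ only at times within $T/2$ of $t_j$.

*Step 3. We correct $e^{-\psi}W$ to an exact trajectory.*

By (3.6),
$$(\partial_t-A)(e^{-\psi}W)=V_0+e^{-\psi}\mathcal C_2W,\qquad V_0=e^{-\psi}\big(W'+(L-\psi')W+\mathcal C_1W\big)=BV_0.$$
For $x\in Y_0$ and $\eta>0$, apply Proposition 2.2 with $g=\eta x$ and $f=-e^{-\psi}\mathcal C_2Wx$. Denote the state and the control by $Z_1(t)x$ and $V_1(t)x$. Then $\|Z_1(t)\|+\|V_1(t)\|\le\rho/w(t)$, where
$$\rho=C\eta+C\sum_j\int_{\tau\ge0,\ |\tau-t_j|\le T/2}(1+\tau)^2\big(\|\mathcal C_2I_j\|+e^{\kappa_1\mu(\tau)}\|Q_\tau\mathcal C_2I_j\|\big)d\tau.$$
The constant $C$ is independent of $j_0,\mu_*,\eta$.

Let $j_0$ be large and $j\ge j_0$. In the $j$-th integral, $\mu(\tau)\le2\mu_j$, and the band of $Q_\tau$ lies in $[(1-\delta)\mu_j,(1+\delta)\mu_j]$. By (2.8), this integral is at most $Cj^2(\mu_j^{-4}+e^{-\mu_j})\le Cj^{-2}$. The terms with $j<j_0$ contribute at most $C(j_0)\mu_*^{-4}$. Choose first $j_0$ large, then $\mu_*$ large and $\eta$ small, so that
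$$\rho\sum_{k\ge0}(1+kT)^{-2}\le\tfrac12. \tag{3.8}$$
Then $Z=e^{-\psi}W+Z_1$ and $V=V_0+V_1$ satisfy
$$Z'=AZ+BV,\qquad Z(0)x=I_0x+\eta x. \tag{3.9}$$

*Step 4. We copy the $Y_0$-component of the state into cell $0$.*

Let $S_0$ be the semigroup generated by $A_0=A+\mathcal C^*$. By (3.6), $A_0^*\phi_{j,i}=-\lambda_j\phi_{j,i}$, so $S_0$ leaves $Y_0$ invariant. Suppose that $m'=-Lm+\omega$ in $Y_1$, and let
$$v'=A_0v-\Pi\mathcal Cm,\qquad v(0)=v_0\in Y_0. \tag{3.10}$$
Then $v(t)\in Y_0$. Moreover $m'=Am+\mathcal Cm+\omega$, as one sees from (3.6) by truncating to finitely many cells. Hence $v+m$ solves (1.1) with the $Y_1$-valued control
$$u_0=\mathcal C^*v+(I-\Pi)\mathcal Cm+\omega.$$

Let $Y_{\rm odd}$ be the sum of the odd cells. For $h\in(0,T/2]$, put $b(t)=\max\{0,(t-T+h)/h\}$. Given $m_0\in Y_{\rm odd}$ and $z\in Y_0$, take
$$m(t)=\Theta(t)e^{-tL}m_0+\eta^{-1}b(t)I_0z,$$
for which
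$$\omega=(\Theta'+[L,\Theta])e^{-tL}m_0+\eta^{-1}(b'+\lambda_0b)I_0z.$$
Put $C_2=\|\mathcal C\|\sup_{[0,T]}\|S_0\|$, and fix $h$ with $C_2h/\eta\le1/4$. Then $z\mapsto v(T)$ is an affine contraction. We choose $z$ to be its fixed point, which is a bounded linear function of $(m_0,v_0)$. By (3.9),
$$v(T)+m(T)=\eta^{-1}Z(0)z+\Theta(T)e^{-TL}m_0. \tag{3.11}$$

For $T-h\le t\le r\le T$, we have $\|m(r)\|\le\|m(t)\|+2\|z\|/\eta$. Solving (3.10) from $t$ to $T$ gives
$$\|z\|=\|v(T)\|\le C\|v(t)\|+C_2h\|m(t)\|+\tfrac12\|z\|.$$
Thus $z$ is bounded by the current values of $v$ and $m$ whenever it appears in $\omega$. It follows that
$$\|u_0(t)\|\le C(\|v(t)\|+\|m(t)\|)\qquad(0\le t\le T), \tag{3.12}$$
apart from the finitely many corners of $\Theta$ and $b$.

*Step 5. We define the feedback law.*

By (3.8), the map
$$\mathcal J(m_0,v_0,x)=m_0+v_0+\sum_{k\ge0}e^{\psi(kT)}Z(kT)x_k$$
from $Y_{\rm odd}\oplus Y_0\oplus\ell^2(\mathbb N;Y_0)$ to $Y$ is within $1/2$ of a unitary map. So it is invertible. For $y_0=\mathcal J(m_0,v_0,x)$ and $t\in[0,T]$, put
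$$y(t)=v(t)+m(t)+\sum_ke^{\psi(kT)}Z(t+kT)x_k,$$
$$u(t)=u_0(t)+\sum_ke^{\psi(kT)}V(t+kT)x_k.$$
Write $x_k(t)=e^{\psi(kT)-\psi(t+kT)}x_k$. By (3.8), $y(t)$ differs by at most $\frac12\|x(t)\|_{\ell^2}$ from
$$v(t)+m(t)+\Theta(t)\sum_kI_{2k}x_k(t).$$
These three terms are orthogonal, because $m(t)\in\Theta(t)Y_{\rm odd}$ by (3.7). Hence
$$\|v(t)\|^2+\|m(t)\|^2+\|x(t)\|_{\ell^2}^2\le4\|y(t)\|^2.$$
For different $k$, the operators $W(t+kT)$ involve disjoint pairs of cells. By (3.5) and (3.8), the series in $u(t)$ therefore has norm at most $C\|x(t)\|_{\ell^2}$. The same estimates for tails show that both series converge uniformly, so $(y,u)$ solves (1.1) with $y(0)=y_0$.

Combining these bounds with (3.12), we obtain $\|u(t)\|\le C\|y(t)\|$ for every $y_0$. Douglas' lemma gives $u(t)=F(t)y(t)$ with $\|F(t)\|\le C$. Since $Y$ is separable, (2.2) shows that $F(\cdot)$ is strongly measurable. Extend it $T$-periodically. By uniqueness, $y(t)=\Sigma(t)y_0$ on $[0,T]$.

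*Step 6. We estimate the decay.*

By (3.7), the last term of (3.11) equals $\mathcal N_-m_0+I_0\tilde x$, where $\tilde x=-e^{-T\lambda_1}I_1^*m_0$. Here $\mathcal N_-$ vanishes on cell $1$ and, for $k\ge1$, maps cell $2k+1$ to cell $2k-1$ with the factor $e^{-T\lambda_{2k+1}}$. Since $I_0\tilde x=Z(0)\tilde x-\eta\tilde x$, we obtain
$$\mathcal J^{-1}\Sigma(T)\mathcal J=\begin{pmatrix}\mathcal N_-&0&0\\ *&0&0\\ *&*&\mathcal N_+\end{pmatrix}.$$
The stars are bounded operators, and $\mathcal N_+$ is the forward shift with weights $e^{\psi(kT)-\psi((k+1)T)}$.

By (3.5), $T\lambda_{2k+1}\ge\psi(kT)-\psi((k-1)T)$. Superadditivity then gives $\|\mathcal N_\pm^k\|\le e^{-\psi(kT)}$. For $N\ge2$, each entry of the $N$-th power of the matrix is a sum of at most $2N$ products. Each product contains at most two stars and powers $\mathcal N_+^i$, $\mathcal N_-^j$ with $i+j\ge N-2$. Hence
$$\|\Sigma(NT)\|\le CNe^{-\psi((N-2)T/2)}.$$
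Since $\|\Sigma(t)\|\le C\|\Sigma([t/T]T)\|$, this proves (i).

*Step 7. We prove (ii).*

Now let $s>0$ and $c\ge0$ be arbitrary. The closed loop has the form $y'=-\Lambda^sy+f$ with $\|f\|\le K\|y\|$. Take $y(0)\in D(\Lambda^{s/2})$ of norm $1$. Then $y\in H^1_{\rm loc}([0,\infty);Y)\cap L^2_{\rm loc}([0,\infty);D(\Lambda^s))$. While $y\ne0$, the quotient $\nu=\|\Lambda^{s/2}y\|^2/\|y\|^2$ satisfies
$$\nu'=\frac{-2\|(\Lambda^s-\nu)y\|^2+2\langle(\Lambda^s-\nu)y,f\rangle}{\|y\|^2}\le\frac{K^2}2,\qquad(\ln\|y\|)'\ge-\nu-K.$$
So $y$ never vanishes, and $\|y(t)\|\ge\exp(-(\nu(0)+K)t-K^2t^2/4)$. ∎

## 4 Applications

### 4.1 Comparison of the two observation modes

**Corollary 4.1.** *Let $T>0$ and let $E$ be thick.*

*(i) If $s>1/2$, there is a* **(DC)**$_T$ *law, with closed-loop map $\Sigma_d$, that has the following property. For every* **(CP)**$_T$ *law, with closed-loop map $\Sigma_c$, and every $M>0$, we have $\|\Sigma_d(t)\|\le\|\Sigma_c(t)\|^M$ for all large $t$.*

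*(ii) If $s\le1/2$ and (E1), (E2) hold, there are $M>0$ and a* **(CP)**$_T$ *law, with closed-loop map $\Sigma_c$, such that every exponentially stabilizing law of any of the four types satisfies $\|\Sigma(t)\|\ge\|\Sigma_c(t)\|^M$ for all large $t$.*

*Proof.* If $s>1/2$, then $\psi_s(at)/t^2\to\infty$ for every $a>0$. So (i) follows from Theorems 1.4(i) and 1.5(ii).

If $s\le1/2$, then $\psi_s(t)=t^p$. Theorem 1.5(i) gives a law and $b>0$ with $\|\Sigma_c(t)\|\le e^{-bt^p}$ for large $t$. By Theorem 1.4(ii), we may take $M=a_0^p/b$. ∎

### 4.2 An example

The set $E=\mathbb Z^n+\{|x|<1/4\}$ is thick and satisfies (E1) and (E2). For every $c\ge0$ and $T>0$, the best attainable orders of $\|\Sigma(t)\|$ are the following, up to the value of $a>0$.

| | $0<s\le\frac12$ | $\frac12<s<1$ | $s=1$ |
|---|---|---|---|
| **(CP)**$_T$ | $\exp(-at^{1/(1-s)})$ | $\exp(-at^2)$ | $\exp(-at^2)$ |
| **(DC)**$_T$ and **(DP)**$_T$ | $\exp(-at^{1/(1-s)})$ | $\exp(-at^{1/(1-s)})$ | $\exp(-e^{at})$ |

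In particular, once the observation is discrete, periodic laws give no better order than constant laws.
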